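# The Number of Clusters of Mean Partitions in Consensus Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean partition is usually sought among partitions with a prescribed number of clusters, and this number is taken to be at most the number $m$ of data points. We ask how many clusters the least-squares mean has when no number is prescribed. For hard sample partitions, the worst case is $\Theta(m^{4/3})$. If the hard partitions have at most $\ell\ge 3$ clusters, it is $m\ell^{1/3}$ up to a factor $O(\log \ell)$. For soft partitions it is $\Theta(m\ell)$. For $\ell=2$, two clusters always suffice. The upper bounds hold for every sample size and every distribution. Hence mean partitions remain consistent when the number of clusters is left free.

## 1 Introduction

Consensus clustering summarizes several partitions of one dataset by a single partition. In the least-squares approach, partitions are membership matrices up to the order of their rows. The summary is a mean partition, which minimizes the sum of squared distances to the sample [2, 3].

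This minimization needs a search space, and the search space comes with a cap on the number of clusters. Jain [5] proved consistency of mean partitions in the orbit space of partitions of $m$ points into at most $\ell$ clusters. The cap makes this space compact. Two conventions are built into the setting:

- (C1) The mean obeys the same cap $\ell$ as the sample partitions.
- (C2) The cap satisfies $\ell\le m$.

Both look harmless. Clusters may be empty, and a hard partition of $m$ points cannot have more than $m$ clusters. But the mean of hard partitions is in general soft. This raises a question: *how many clusters does a mean partition have if we remove the cap?*

To our knowledge, this question has not been studied. The software package clue leaves the number of consensus clusters to the user and takes (C1) as its default [4]. Later work on computing and certifying means stays within a fixed orbit space [8, 9, 10]. The Mean Partition Theorem [2, 6] implies that a mean of $n$ partitions has at most $n\ell$ clusters. The support bound of Anderes, Borgwardt and Miller [1] for discrete Wasserstein barycenters is also linear in $n$. Such bounds leave open whether the number of clusters diverges with $n$, and whether an uncapped expected partition exists at all.

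We show the following.

1. Means of soft partitions have at most $\frac43\ell m$ clusters, and this order is attained. Convention (C1) costs nothing for $\ell=2$, but can exclude the mean for every $\ell\geq3$.
2. Means of hard partitions have $O(m^{4/3})$ clusters, and this order is attained. So (C2) can be too restrictive by a factor of order $m^{1/3}$, and never by more.
3. Expected partitions exist without a cap, and mean partitions estimate them consistently.

The upper bounds come from relabeling moves that cannot improve an optimal alignment of the sample. The simplest move merges two labels. Khot and Naor [7] use merging in a similar way for partitions of Gaussian space. The lower bound for hard partitions is built from the lines of a three-dimensional space over a finite field.

Section 2 introduces the uncapped partition space. Section 3 states the results, Section 4 describes the extremal samples, and Section 5 concludes. Proofs are in the appendix.

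## 2 Geometry of Uncapped Partition Spaces

This section recalls the orbit spaces of [5] and joins them into a single metric space.

### 2.1 Partitions

Let $\mathcal Z$ be a set of $m$ data points. Let $\mathcal X_N$ be the set of non-negative $(N\times m)$-matrices whose columns sum to one. A *partition* is an orbit of $\mathcal X_N$ under row permutations, and $\mathcal P_{N,m}$ is the set of these orbits. We allow $N>m$.

The *clusters* of a partition are its non-zero rows, and row indices are called *labels*. A partition is *hard* if all its entries are $0$ or $1$. The hard partitions form the subset $\mathcal P^+_{N,m}$. We regard rows as functions on $\mathcal Z$ and identify subsets of $\mathcal Z$ with their indicator functions.

### 2.2 Removing the Cap

The Euclidean norm induces the metric
$$
\delta(X,Y)=\min\{\|\mathbf X-\mathbf Y\| : \mathbf X\in X,\ \mathbf Y\in Y\},
$$
under which $\mathcal P_{N,m}$ is compact.

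Appending zero rows does not change $\delta$. Indeed, $\delta$ is determined by the largest inner product of two representations. A matching of the padded rows restricts to a partial matching of the original rows. Completing this partial matching cannot decrease the inner product, because all entries are non-negative. Thus
$$
\mathcal P_{\infty,m}=\bigcup_{N\ge1}\mathcal P_{N,m}
$$
is a metric space. It is not compact.

## 3 Fréchet Consensus Clustering without a Cap

This section defines uncapped means and bounds their number of clusters.

### 3.1 Fréchet Functions

Let $Q$ be a probability distribution on $\mathcal P_{\ell,m}$. Its Fréchet function is
$$
F_Q:\mathcal P_{\infty,m}\to\mathbb R,\qquad Z\mapsto\int\delta(X,Z)^2\,dQ(X).
$$
A minimizer is an *expected partition*, and the infimum $V_Q$ is the *variation*. If $Q$ is the empirical distribution of a sample of size $n$, we write $F_n$ and $V_n$ and call the minimizers *mean partitions*.

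Let $X$ be a random partition with law $Q$, and let $N\ge\ell$. An *alignment* is a random matrix $\mathbf X\in\mathcal X_N$, defined on the same probability space, that represents $X$. Its *score* is $\|\mathbb E\mathbf X\|^2$. An alignment of maximal score is *optimal*. We use the following known fact [2, 6].

**Lemma 3.1.** *The minimizers of $F_Q$ on $\mathcal P_{N,m}$ are exactly the partitions represented by $\mathbb E\mathbf X$ for an optimal alignment $\mathbf X$.*

*Proof.* For $\mathbf Z\in Z$ we have
$$
F_Q(Z)=\min_{\mathbf X}\mathbb E\|\mathbf X-\mathbf Z\|^2=\min_{\mathbf X}\Big(\mathbb E\|\mathbf X\|^2-\|\mathbb E\mathbf X\|^2+\|\mathbb E\mathbf X-\mathbf Z\|^2\Big),
$$
and $\mathbb E\|\mathbf X\|^2$ does not depend on the alignment. ∎

### 3.2 Soft Partitions

The first result applies to arbitrary distributions.

**Theorem 3.2.** *Let $Q$ be a distribution on $\mathcal P_{\ell,m}$.*

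1. *Expected partitions of $Q$ exist, and each has at most $\lfloor(4\ell-1)/3\rfloor\, m$ clusters.*
2. *If $\ell=2$, some expected partition of $Q$ has at most two clusters.*
3. *For all $\ell\ge3$ and $m\ge2$, some sample from $\mathcal P_{\ell,m}$ has a unique mean partition, and this mean has $\lfloor(\ell-1)/2\rfloor\, m+1$ clusters.*

The first assertion restores the compactness on which the consistency results of [5] rely.

**Corollary 3.3.** *Let $\mathcal F_Q$ be the set of expected partitions of $Q$. Let $\mathcal F_n$ be the set of mean partitions of the first $n$ terms of an i.i.d. sequence with law $Q$. Then, almost surely,*
$$
V_n\to V_Q\qquad\text{and}\qquad\sup_{M\in\mathcal F_n}\delta(M,\mathcal F_Q)\to0 .
$$

*Proof.* All these sets lie in one compact space $\mathcal P_{N,m}$. On this space the functions $\delta(X,\cdot)^2$ are uniformly bounded and uniformly Lipschitz. The strong law, applied on a countable dense subset, gives $F_n\to F_Q$ uniformly almost surely. Both assertions follow. ∎

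### 3.3 Hard Partitions

Let $K^+(\ell,m)$ be the largest number of clusters of an expected partition of a distribution on $\mathcal P^+_{\ell,m}$. The next theorem is our main result.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, for all $3\le\ell\le m$,*
$$
c\,m\,\ell^{1/3}\ \le\ K^+(\ell,m)\ \le\ C\,m\,\ell^{1/3}\log_2\!\big(2\min\{\ell,\,m/\ell\}\big).
$$
*The lower bound is attained by a sample with a unique mean partition. In particular,*
$$
K^+(m,m)=\Theta(m^{4/3}).
$$

The case $\ell=m$ places no restriction on the hard partitions. A cap of $Cm^{4/3}$ therefore never changes the set of means. Since the mean in the lower bound is unique, a cap below $cm^{4/3}$ can strictly increase the variation.

### 3.4 The Role of the Sample Size

Many clusters can only appear in large samples.

**Proposition 3.5.** *A mean partition of $n$ hard partitions has at most $m(5+4\log_2 n)$ clusters.*

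Thus the extremal samples for $\ell=m$ necessarily have size $2^{\Omega(m^{1/3})}$.

The effect does persist under random sampling. Let $Q$ be the empirical distribution of an extremal sample. A non-zero row stays non-zero under small perturbations. By Corollary 3.3, almost surely all mean partitions of all sufficiently large i.i.d. samples from $Q$ have at least $cm^{4/3}$ clusters.

## 4 Samples whose Means Have Many Clusters

This section describes the samples behind the lower bounds. Each sample partition consists of some small clusters and one large remainder.

### 4.1 Systems of Packings

A *packing* is a finite family of non-zero, non-negative functions on $\mathcal Z$, called *blocks*, whose sum is at most $1$. Its *remainder* is $1$ minus this sum. We require the remainder to have a strictly larger coordinate sum than each block.

A *system* is a finite list of packings with positive rational weights. A *labeling* assigns a label to every block, with distinct labels within each packing. The *label vector* $W_k$ is the weighted sum of all blocks with label $k$. A labeling is *optimal* if it maximizes the score $\sum_k\|W_k\|^2$.

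**Lemma 4.1.** *Suppose that every packing of a system has fewer than $\ell$ blocks. Suppose also that all optimal labelings give the same $K$ non-zero label vectors, up to order. Then some sample from $\mathcal P_{\ell,m}$ has a unique mean partition, and this mean has $K+1$ clusters. If all blocks are sets, the sample partitions are hard.*

### 4.2 Samples based on Outliers

For each pair $\{z,z'\}$ of data points, take a packing of weight one with $t$ copies of $\varepsilon 1_{\{z\}}$ and $t$ copies of $\varepsilon 1_{\{z'\}}$.

Two different packings that involve $z$ have inner product at most $t\varepsilon^2$. Equality holds exactly when they use the same $t$ labels at $z$, and all these equalities can hold at once. An optimal labeling therefore attaches a set of $t$ labels to each point. These sets are disjoint, because any two points share a packing. Hence Lemma 4.1 applies with $K=tm$.

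The choice $t=\lfloor(\ell-1)/2\rfloor$ and $\varepsilon=1/(t+1)$ proves Theorem 3.2(3). For $m\ge4$ we may also choose $t=\varepsilon=1$. So hard partitions with at most three clusters can already have a unique mean with $m+1$ clusters.

### 4.3 Samples based on Lines

Let $q\ge29$ be a prime, let $g\ge1$ be an integer, and suppose that $m\ge25gq^3$. Fix $A\subset\mathbb F_q$ with $|A|=\lfloor q/25\rfloor$.

A *level* is a pair $b=(e,d)\in\{1,\dots,g\}\times\mathbb F_q^2$. We order the levels arbitrarily. A *type* of level $b$ is a pair $j=(b,a)$ with $a=(a_1,a_2)\in A\times\mathbb F_q$.

We single out two kinds of data points:

- $gq^3$ *core points* $(e,t,y)$, with $1\le e\le g$, $t\in\mathbb F_q$ and $y\in\mathbb F_q^2$;
- $24gq^3$ *tag points* $(b,i,y)$, with $b$ a level, $1\le i\le24$ and $y\in\mathbb F_q$.

Each type $j$ has a *line* of core points and a *tag* of tag points:
$$
L_j=\{(e,t,a+td):t\in\mathbb F_q\},\qquad T_j=\{(b,i,a_2+a_1^2+ia_1):1\le i\le24\}.
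$$

Level $b$ receives a scale $p_b>0$ and contributes the following packings.

- For each type $j$ of level $b$, there is a packing of weight $p_b$ with the *main block* $L_j\cup T_j$.
- For each unordered pair $\{j,j'\}$ of distinct types whose later level is $b$, there is a packing whose blocks are the lines of those members that have level $b$. Its weight is $p_b\nu_{jj'}$, where
$$
\nu_{jj'}=\frac{|T_j\cap T_{j'}|}{q}+\frac1{gq^4}.
$$

We then add *guards* to each of these packings. A type $k$ of an earlier level gets a guard if $L_k$ meets a block listed above, or if $k$ belongs to the defining pair. Its guard is a block $G_k\subset T_k$ of six points. The guards within a packing are chosen disjoint.

The scales will decrease rapidly. A new line would then prefer the label of any older line that it meets. Guards prevent this by occupying those labels. Since tags overlap, the guards need few additional data points.

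**Proposition 4.2.** *The guards and scales can be chosen so that the only optimal labeling, up to renaming, labels every block by its type. Each packing has fewer than $2q^3$ blocks, and there are at least $gq^4/50$ types.*

## 5 Conclusion

The number of clusters of a least-squares mean is bounded independently of the sample size. In the worst case it has order $m\ell$ for soft partitions and order $m^{4/3}$ for hard partitions. A cap is therefore unnecessary for existence and consistency. The customary caps are modeling constraints that can change the solution.

Two questions remain open. The bounds of Theorem 3.4 match when $\ell$ or $m/\ell$ is bounded, and we do not know whether the logarithm is needed in between. Also, our results concern exact minimizers, and most clusters in Section 4.3 have very small membership values. It would be useful to know how many clusters are needed to approximate the variation to a given accuracy.

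## A Proofs

Throughout, $x_k$ denotes row $k$ of an optimal alignment, and $M_k=\mathbb Ex_k$. Label $k$ is *used* in an outcome if $x_k\ne0$. Constants in $O(\cdot)$ are absolute.

### A.1 Proof of Theorem 3.2

For $j\ne k$, put $a_{kj}=\mathbb E[x_k1\{x_j=0\}]$ and $b_{kj}=M_k-a_{kj}$. Suppose we move row $k$ to position $j$ whenever $j$ is unused. This changes the score by
$$
\|b_{kj}\|^2+\|M_j+a_{kj}\|^2-\|M_k\|^2-\|M_j\|^2=2\langle a_{kj},M_j-b_{kj}\rangle .
$$
The change cannot be positive. Moreover, at most $\ell-1$ other labels are used together with $k$. Hence
$$
\langle a_{kj},M_j\rangle\le\langle a_{kj},b_{kj}\rangle,\qquad\sum_{j\ne k}b_{kj}\le(\ell-1)M_k. \tag{1}
$$

**1.** Fix $N\ge\ell$ and a minimizer on $\mathcal P_{N,m}$. Let $M_k\ne0$, and write $a=a_{kj}$ and $b=b_{kj}$. By (1),
$$
\langle M_k,b\rangle\ge\langle a,M_j\rangle+\|b\|^2\ge\sum_{z:\,M_j(z)\ge M_k(z)}\big(a^2+ab+b^2\big)(z)\ge\frac34\sum_{z:\,M_j(z)\ge M_k(z)}M_k(z)^2 .
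$$
Let $R_k(z)=|\{j:M_j(z)\ge M_k(z)\}|$. Summing over $j\ne k$ gives
$$
\frac34\sum_zM_k(z)^2\,(R_k(z)-1)\le(\ell-1)\|M_k\|^2 .
$$
So some point $z$ satisfies $R_k(z)\le R:=\lfloor(4\ell-1)/3\rfloor$. For fixed $z$, at most $R$ labels have this property. The minimizer therefore has at most $Rm$ clusters.

This holds for every $N\geq\ell$. Hence the minimizers on $\mathcal P_{\infty,m}$ are exactly those on the compact space $\mathcal P_{Rm,m}$.

**2.** Let $\ell=2$. Number the labels so that their probabilities of being used satisfy $\pi_1\ge\pi_2\ge\cdots$. In each outcome, move all clusters with labels $k\ge3$ to unused positions among $1$ and $2$. We show that the squared norm of no column of $\mathbb E\mathbf X$ decreases.

Fix $z$, and let $\alpha$ and $\beta$ be the increments of $M_1(z)$ and $M_2(z)$. Then
$$
\alpha\le1-\pi_1,\qquad\beta\le1-\pi_2,\qquad\alpha+\beta=\sum_{k\ge3}M_k(z)=1-M_1(z)-M_2(z).
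$$
Since $M_k(z)\le\pi_k$, every $k\ge3$ satisfies $M_k(z)\le\min\{\alpha+\beta,1-\alpha,1-\beta\}$. This bound is symmetric in $\alpha$ and $\beta$, so we may assume $\alpha\le\beta$. The squared norm of the column changes by at least
$$
2\alpha(1-\alpha-\beta)+\alpha^2+\beta^2-(\alpha+\beta)\min\{\alpha+\beta,\,1-\beta\}.
$$
If $\alpha+2\beta\le1$, this equals $2\alpha(1-\alpha-2\beta)$. Otherwise it equals $(\beta-\alpha)(\alpha+2\beta-1)$. In both cases it is non-negative, so the new alignment is optimal.

**3.** The third assertion was derived from Lemma 4.1 in Section 4.2. ∎

### A.2 Proof of Lemma 4.1

Complete each packing to a partition by adding its remainder. Add the one-cluster partition with a large integer weight $\Lambda$. Clearing denominators turns this weighted list into a sample.

Call the label of the one-cluster partition $0$. Let $\mu_\omega$ be the weight of packing $\omega$, and let $x_{\omega,0}$ be the row of its partition that has label $0$. Up to normalization, the score of an alignment is
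$$
\Lambda^2m+2\Lambda\sum_\omega\mu_\omega\|x_{\omega,0}\|_1+B,
$$
where $B$ is bounded independently of $\Lambda$ and of the alignment.

For large $\Lambda$, every optimal alignment therefore gives label $0$ to all remainders. What is left to maximize is the score of the system. Lemma 3.1 completes the proof. ∎

### A.3 Proof of Proposition 4.2 and of the Lower Bound in Theorem 3.4

**1.** *Incidences.* We need three facts.

- (G1) Lines of distinct types share at most one point, and none if their levels agree. Tags of distinct types share at most one point, and none if their levels differ.
- (G2) Every tag point lies in $|A|$ tags.
- (G3) A line that is not of level $b$ meets at most $q$ lines of level $b$. Every tag point lies in at most two of the corresponding tags.

The claim about lines in (G1) is clear. For tags, two values of the affine function $i\mapsto a_2+a_1^2+ia_1$ determine $a$. For (G2), a tag point and the value $a_1$ determine $a_2$.

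For (G3), let $b=(e,d)$. A line with a different value of $e$ meets no line of level $b$. The line of type $((e,d'),a')$ with $d'\ne d$ meets the line of type $(b,a)$ exactly when $a=a'+t(d'-d)$ for some $t$. Along this parametrization, $a_2+a_1^2+ia_1$ is a polynomial in $t$ of degree one or two. It takes each value at most twice.

**2.** *Guards and sizes.* Fix a packing. By (G3), each tag point lies in at most four tags of types that need a guard. Any $r$ of these tags thus cover at least $24r/4=6r$ points. Hall's theorem, applied to six copies of each tag, gives disjoint guards.

The packing has at most $2+2q(q^2-1)<2q^3$ blocks. They cover at most $13q^3$ points, so the remainder is larger than each block. There are $gq^3|A|\ge gq^4/50$ types. By (G2), every type $j$ satisfies
$$
\sum_{j'\neq j}\nu_{jj'}\le\frac{24|A|}q+\frac{|A|}q\le1. \tag{2}
$$

**3.** *The induction.* Write $p_j$ for the scale of the level of type $j$. We add the levels one at a time and maintain two properties.

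- (I1) The only optimal labeling is the labeling by type.
- (I2) Its label vector $W_j$ vanishes outside $L_j\cup T_j$ and satisfies $p_j\le W_j<3p_j$ on this set.

Add level $b$ with scale $p$. The score of a labeling has the form $S_0+2pS_1+p^2S_2$. Here $S_0$ is the score of the old packings, $S_1$ collects the inner products between old and new blocks, and $S_2$ is the score of the new packings at scale one.

There are finitely many labelings up to renaming. For sufficiently small rational $p$, the optimal ones are therefore the lexicographic maximizers of $(S_0,S_1,S_2)$. By (I1), they label the old blocks by type.

**4.** *Maximizing $S_1$.* This can be done separately for each new packing. Up to the weight of the packing, a block $B$ with an old label $k$ contributes $\langle B,W_k\rangle$. Other labels contribute nothing.

A guard $G_k$ with its own label $k$ contributes at least $6p_k$. Call a guard *misplaced* if it has any other label. Every other positive contribution comes from a block $B\ne G_k$ that has label $k$ and meets $L_k\cup T_k$. By (G1) and (I2), this contribution is less than $3p_k$. We charge it to a misplaced guard of the same level as $k$:

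- If $B$ is a guard, it is misplaced and has the same level as $k$. We charge $B$.
- If $B$ is not a guard, it meets $L_k$. Then the packing contains $G_k$, which is misplaced. We charge $G_k$.

A misplaced guard $G_k$ is charged at most twice, so it is charged less than $6p_k$ in total. It forfeits at least $6p_k$. Hence $S_1$ is maximal exactly when no guard is misplaced.

**5.** *Maximizing $S_2$.* The labels of the guards are now fixed. Guards are disjoint from all new main blocks and lines. Among the latter, blocks of different types overlap only if both are main blocks.

Compare any labeling with the labeling by type. Its only gains come from pairs $\{j,j'\}$ whose main blocks share a label. Such a pair gains $2|T_j\cap T_{j'}|$. In the packing of this pair, however, $L_j$ and $L_{j'}$ have different labels. So one of them has a different label from its main block. This loses $2q\nu_{jj'}>2|T_j\cap T_{j'}|$, and different pairs account for different losses.

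In an optimal labeling, the main blocks therefore have distinct labels. Then there are no gains, so every line has the label of its main block. This label differs from each old label $j'$, because $L_j$ and $G_{j'}$ share a packing. This proves (I1).

By (2), each new label vector lies between $p$ and $2p$ on its support. The old label vectors increase only on their own tags, by amounts that tend to zero with $p$. So (I2) holds for small $p$, and the proposition follows. ∎

**6.** *The lower bound.* Suppose that $\ell\ge25\cdot29^3$. Let $q$ be the largest prime with $25q^3\le\ell$, and put $g=\lfloor m/(25q^3)\rfloor\ge m/(50q^3)$. Bertrand's postulate gives $q\ge\frac12(\ell/25)^{1/3}$. Lemma 4.1 and Proposition 4.2 give a sample from $\mathcal P^+_{\ell,m}$ whose unique mean has at least $mq/2500$ clusters.

For smaller $\ell$, the hard example of Section 4.2 suffices after adjusting $c$. For $m=3$, take a sample of size one. ∎

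### A.4 Proof of the Upper Bound in Theorem 3.4

Fix an expected partition of a distribution on $\mathcal P^+_{\ell,m}$. Represent it by an optimal alignment on a finite probability space in which all outcomes have positive probability. Choose $N$ so large that some row is always zero. From now on, a label is an index $k$ with $M_k\ne0$.

In a given outcome, let $C_k$ be the set with indicator $x_k$. Write $f(C)=\sum_{z\in C}f(z)$, and define
$$
w_k=\max_{\text{outcomes}}M_k(C_k),\qquad u_k=\frac{M_k}{w_k},\qquad\rho_k=u_k(C_k).
$$
Thus $0\le\rho_k\le1$, and $\rho_k=1$ in some outcome.

An *entry* is a pair $(k,z)$ with $M_k(z)>0$, and its *mass* is $u_k(z)$. The mass is at most one, because $z\in C_k$ in some outcome. An entry is *light* if its mass is at most $1/\ell$.

Step 1 shows that a cluster forces much heavier labels at its points to be used. Step 2 discards some labels so that few of the remaining $\rho_k$ can be large in the same outcome. Step 3 counts the remaining labels.

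#### Step 1: Consequences of Optimality

**Lemma A.1.**

- *(a) In any outcome, if $z\in C_k$ and $M_j(z)\ge2M_k(C_k)$, then $\rho_j\ge u_j(C_k)/2>0$.*
- *(b) For every point $z$ and every $v>0$, we have $\sum_{k:\,w_k\le v}M_k(z)\le2v$. In particular, the entries at $z$ with $v/2<w_k\le v$ have total mass at most $4$.*
- *(c) The light entries have total mass $O(m\log\ell)$.*

*Proof.* (a) Exchange rows $j$ and $k$ in the given outcome. If $\mathbb E\mathbf X$ changes by $\Delta$, optimality implies $\langle\mathbb E\mathbf X,\Delta\rangle\le0$. This means
$$
M_j(C_k)+M_k(C_j)\le M_k(C_k)+M_j(C_j).
$$
Since $M_k(C_k)\le M_j(C_k)/2$, we obtain $M_j(C_j)\ge M_j(C_k)/2$.

(b) Denote the sum by $\sigma$. Whenever the cluster containing $z$ has a label $k$ with $w_k\le v$, move it to the zero row. That row now contributes at least $\sigma^2$ to the score. Each such row $k$ loses the vector $d_k=\mathbb E[x_k1\{z\in C_k\}]$. Its contribution drops by at most $2\langle d_k,M_k\rangle\le2w_kM_k(z)$. Optimality gives $\sigma^2\le2v\sigma$.

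(c) At each point $z$, set aside the $\ell$ entries with the largest values $M_k(z)$, or all entries if there are fewer. The light ones among them have total mass at most one. Call the other entries *tail entries*. Let $r(z)$ be the sum of their values $M_k(z)$, and let $\Lambda$ be the total mass of all tail entries. It suffices to bound $\Lambda$.

In each outcome, the values $M_j(z)$ of the unused labels sum to at least $r(z)$. Together with (1), this gives
$$
\langle M_k,r\rangle\le\sum_{j\ne k}\langle a_{kj},M_j\rangle\le\sum_{j\ne k}\langle M_k,b_{kj}\rangle\le\ell\|M_k\|^2 .
$$
Dividing by $w_k^2$ and using $u_k\le1$, we get
$$
\sum_zu_k(z)\frac{r(z)}{w_k}\le\ell\sum_zu_k(z).
$$
All entries together have mass at most $\ell m+\Lambda$. Hence the entries with $w_k\le r(z)/\ell^2$ have mass at most $m+\Lambda/\ell$.

The tail entries with $w_k>r(z)$ have mass at most one per point. By (b), the remaining tail entries have mass $O(\log\ell)$ per point. Since $\ell\ge3$, we obtain $\Lambda\le\Lambda/3+O(m\log\ell)$. ∎

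#### Step 2: Discarding Labels

Put
$$
\kappa=\ell^{1/3},\qquad s=m/\ell,\qquad\lambda=\log_2(2\min\{\ell,s\}).
$$
In a given outcome, let $\varepsilon_k=\big(1+(|C_k|/s)^{1/3}\big)/\kappa$ if $k$ is used, and $\varepsilon_k=0$ otherwise. At most $\ell$ labels are used, and $\sum_k|C_k|=m$. Using $(1+t)^3\le4(1+t^3)$ and then Hölder's inequality, we get
$$
\sum_k\varepsilon_k^3\le8,\qquad\sum_k\varepsilon_k\le2\kappa^2. \tag{3}
$$

The *excess* of a set $\mathcal T$ of labels is
$$
E(\mathcal T)=\max_{\text{outcomes}}\ \sum_{k\in\mathcal T}\max\{\rho_k-\varepsilon_k,0\}.
$$
If $\rho_k\ge2\varepsilon_k$, then $\rho_k\le2(\rho_k-\varepsilon_k)$. If $0<t\le\rho_k<2\varepsilon_k$, then $\rho_k\le8\varepsilon_k^3/t^2$. So every outcome and every $t>0$ satisfy
$$
\sum_{k\in\mathcal T:\ \rho_k\ge t}\rho_k\le2E(\mathcal T)+\frac{64}{t^2}. \tag{4}
$$

**Lemma A.2.** *Every set $\mathcal T$ of labels has a subset $\mathcal T'$ with*
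$$
|\mathcal T\setminus\mathcal T'|=O(\lambda\kappa m)\qquad\text{and}\qquad E(\mathcal T')=O\big(\kappa+\kappa^{-2/3}E(\mathcal T)\big).
$$

*Proof.* **1.** *Selection.* Let $h_i=2^i/\kappa$ for $0\le i\le\lceil\log_2\kappa\rceil$. An entry has *class* $0$ if its mass is at most $h_0$. It has class $i\ge1$ if its mass lies in $(h_i/2,h_i]$. Put $n_i=\lceil\kappa/(i+1)^2\rceil$.

Process the pairs $(z,i)$ in any order. The pair $(z,i)$ considers the labels $j\in\mathcal T$ that are not yet selected and have an entry of class $i$ at $z$. It selects the $n_i$ of them with the largest values $M_j(z)$, or all of them if there are fewer. In total, $O(\kappa m)$ labels are selected.

Suppose that $k\in\mathcal T$ is never selected and that $(k,z)$ is an entry of class $i$. Then $(z,i)$ selected exactly $n_i$ labels. The smallest of their values at $z$, denoted by $\tau_i(z)$, is at least $M_k(z)$. Hence
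$$
y_{kz}:=\frac{w_k}{\tau_i(z)}\le\frac1{u_k(z)}. \tag{5}
$$
We give this entry the *charge* $u_k(z)f(y_{kz})$, where
$$
f(y)=\min\big\{y,\ \kappa,\ \kappa\sqrt{\kappa s/y}\big\}.
$$

**2.** *The total charge is $O(\lambda\kappa m)$.* A charged entry of class $i\ge1$ has $w_k\le2\tau_i(z)/h_i$, and its charge is at most $M_k(z)/\tau_i(z)$. By Lemma A.1(b), these charges sum to at most $4/h_i$ for each pair $(z,i)$. This gives $O(\kappa m)$ in total.

For class $0$, fix $z$ and split the values $y_{kz}$ into dyadic ranges. By Lemma A.1(b), each range carries mass at most $4$. The function $f$ is at most $\kappa$, and it decays geometrically over the ranges outside $[\kappa,\kappa s]$. The total charge of class $0$ is thus $O(\kappa m\log(2s))$.

There is also a second estimate for class $0$. The ranges with $y_{kz}<\ell$ contribute $O(\kappa m\log\ell)$. The entries with $y_{kz}\ge\ell$ are light by (5), so they contribute $O(\kappa m\log\ell)$ by Lemma A.1(c). The smaller of the two estimates proves the claim.

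Let $\mathcal T'$ consist of the unselected labels in $\mathcal T$ whose entries have total charge at most $1/4$. Then $|\mathcal T\setminus\mathcal T'|=O(\lambda\kappa m)$.

**3.** *Active points.* Fix an outcome and a used label $k\in\mathcal T'$. Call $z\in C_k$ *active* if $\tau_i(z)\ge2M_k(C_k)$, where $i$ is the class of $(k,z)$. An inactive point has $y_{kz}>1/(2\rho_k)$. We split the inactive points of $C_k$ according to a term that attains the minimum in $f(y_{kz})$.

- For the first term, each mass is at most $2\rho_k$ times its charge. The total mass is at most $\rho_k/2$.
- For the second term, the total mass is at most $1/(4\kappa)$.
- For the third term, (5) gives $\sum u_k(z)^{3/2}\le\frac14\kappa^{-3/2}s^{-1/2}$. By Hölder's inequality, the total mass is at most $4^{-2/3}(|C_k|/s)^{1/3}/\kappa$.

The inactive points thus carry mass at most $(\rho_k+\varepsilon_k)/2$. Therefore
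$$
\rho_k-\varepsilon_k\le2\sum_{z\in C_k\text{ active}}u_k(z). \tag{6}
$$

**4.** *Counting active points.* Let $\alpha_i$ be the number of active points of class $i$ in this outcome, over all $k\in\mathcal T'$. For each such point $z$, Lemma A.1(a) applies to the $n_i$ labels $j$ selected by $(z,i)$. They satisfy $\rho_j\ge u_j(z)/2>0$.

Different points selected different labels. For $i=0$, this gives $\alpha_0n_0\le\ell$, so $h_0\alpha_0\le\kappa$. For $i\ge1$, inequality (4) with $t=h_i/4$ gives
$$
\alpha_in_i\frac{h_i}4\le2E(\mathcal T)+1024\,\kappa^24^{-i}.
$$
By (6), the sum defining $E(\mathcal T')$ is at most $2\sum_ih_i\alpha_i$ in this outcome. Hence
$$
E(\mathcal T')\le2\kappa+\frac8\kappa\sum_{i=1}^{\lceil\log_2\kappa\rceil}(i+1)^2\big(2E(\mathcal T)+1024\,\kappa^24^{-i}\big)=O\Big(\kappa+\frac{\log^3(2\kappa)}{\kappa}E(\mathcal T)\Big).
$$
The lemma follows, because $\log^3(2\kappa)=O(\kappa^{1/3})$. ∎

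The set of all labels has excess at most $\ell=\kappa^3$. Three applications of Lemma A.2 reduce the excess to $O(\kappa^{7/3})$, then to $O(\kappa^{5/3})$, and finally to $O(\kappa)$. They discard $O(\lambda\kappa m)$ labels. Let $\mathcal T$ now denote the set of labels that remain.

#### Step 3: Counting the Remaining Labels

We show that $|\mathcal T|=O(\kappa m)$.

**1.** *Deep and shallow entries.* Let $h$ range over those numbers $1,\frac12,\frac14,\dots$ that exceed $1/\ell$. By (3), (4) and $E(\mathcal T)=O(\kappa)$, there is an absolute constant $C_1$ such that every outcome satisfies
$$
\sum_{j\in\mathcal T:\ \rho_j\ge h/4}\rho_j\le\varphi(h):=C_1\min\{\kappa^2,\ \kappa+h^{-2}\}. \tag{7}
$$
Summing geometric series on both sides of $1/\kappa$, we find
$$
S:=\sum_h\sqrt{h\varphi(h)}\le\sqrt{C_1}\Big(\sum_{h\le1/\kappa}\kappa\sqrt h+\sum_{h>1/\kappa}\big(\sqrt{\kappa h}+h^{-1/2}\big)\Big)=O(\sqrt\kappa).
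$$
Put $N_h=\lceil8S\sqrt{\varphi(h)/h}\,\rceil$.

An *$h$-entry* is an entry $(k,z)$ with $k\in\mathcal T$ and mass in $(h/2,h]$. Every entry with a label in $\mathcal T$ is light or is an $h$-entry for some $h$. A *witness* of an $h$-entry $(k,z)$ is an $h$-entry $(j,z)$ with $w_j\ge4w_k/h$. We call $(k,z)$ *deep* if it has at least $N_h$ witnesses, and *shallow* otherwise.

**2.** *The shallow entries have total mass $O(\kappa m)$.* Fix $z$ and $h$, and sort the $h$-entries at $z$ by decreasing $w_k$. The first $N_h$ of them have mass at most $N_hh$.

If there are further entries, let $v$ be the value of $w_k$ at position $N_h$. Every later shallow entry has $hv/4<w_k\le v$. By Lemma A.1(b), these entries have mass at most $4\log_2(4/h)$. Summing over $h$, the shallow mass at $z$ is at most
$$
8S^2+2+O(\log^2\ell)=O(\kappa).
$$

**3.** *Every label needs light or shallow mass.* Let $k\in\mathcal T$, and choose an outcome with $\rho_k=1$. Let $c_h$ be the number of points $z\in C_k$ for which $(k,z)$ is a deep $h$-entry. Let $J_h$ be the set of labels of their witnesses.

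A witness $(j,z)$ satisfies $M_j(z)>2w_k=2M_k(C_k)$. By Lemma A.1(a), every $j\in J_h$ has $\rho_j\ge u_j(C_k)/2>h/4$. Counting witnesses and using (7), we obtain
$$
c_hN_h\frac h2\le\sum_{j\in J_h}u_j(C_k)\le2\varphi(h).
$$
So the deep entries of $k$ in $C_k$ have mass at most
$$
\sum_hc_hh\le\sum_h\frac{4\varphi(h)}{N_h}\le\frac1{2S}\sum_h\sqrt{h\varphi(h)}=\frac12 .
$$
Since $u_k(C_k)=1$, the light and shallow entries of $k$ have mass at least $1/2$.

By part 2 and Lemma A.1(c), all light and shallow entries together have mass $O(\kappa m)$. Hence $|\mathcal T|=O(\kappa m)$. Adding the discarded labels gives $O(\lambda\kappa m)$ clusters, which is the asserted bound. ∎

### A.5 Proof of Proposition 3.5

Use the notation of Section A.4 with $n$ equally likely outcomes. Then $w_k\ge1/n$ for every label. Lemma A.1(b) applies, since its proof does not involve $\ell$.

At a point $z$, the entries with $w_k>1$ have mass at most $\sum_kM_k(z)=1$. The other entries fall into at most $1+\log_2n$ dyadic ranges of $w_k$, each of mass at most $4$. Every label has total mass at least one. So there are at most $m(5+4\log_2n)$ labels. ∎
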